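\documentclass[10pt,twocolumn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,titlesec,cite}
\usepackage[left=1.5cm,right=1.5cm,top=2cm,bottom=2cm]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}{\centering\normalfont\scshape}{\Roman{section}.}{5pt}{}
\titleformat{\subsection}{\normalfont\it}{\Alph{subsection}.}{5pt}{}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Few fixed step-size schedules solve multi-parametric\\ quadratic programs exactly}
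\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{\textit{Abstract}.} {\bf Dual projected gradient descent can solve a multi-parametric quadratic program (mpQP) exactly if its step sizes are adapted to the parameter. The known guarantee assigns step sizes to each critical region, excludes the region boundaries, and gives no uniform bound on the number of iterations. We show that exactness on a whole parameter domain, at a fixed depth, requires almost no adaptation.

First, consider any mpQP with $n$ parameters whose multipliers are unique on a polytope. We prove that there are $n+1$ fixed finite step-size schedules such that every parameter in the polytope is solved exactly by one of them, regardless of the number of constraints or critical regions. Second, under linear independence of the active constraints and for almost every Hessian, a fixed rescaling of the constraints reduces this list to a single schedule. This extends the Cayley--Hamilton termination of gradient descent to inequality constraints. Finally, we show that uniqueness of the multipliers cannot be dropped and that short lists may require exponentially long schedules.}

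\section{Introduction}

Linear-quadratic model predictive control (MPC) leads to a multi-parametric quadratic program (mpQP) whose optimizer is affine on each of possibly exponentially many critical regions \cite{Bemporad}. This function can be represented exactly by neural networks (NNs) with freely designed weights \cite{Karg,Lupu} or with implicit layers \cite{Drummond}. A more economical approach keeps a classical solver, unrolls a fixed number of its iterations, and learns only the step sizes. These may be shared by all parameters, as in \cite{Sambharya}, or predicted from the parameter.

Without constraints, shared step sizes are already exact. By the Cayley--Hamilton theorem, gradient descent terminates for every right-hand side if its steps are the reciprocal eigenvalues of the Hessian (see \cite{Young} for the underlying polynomial viewpoint). Teichrib, K\"onig, and Schulze Darup \cite{Source} carried this idea over to dual projected gradient descent (DPGD). For a parameter $x$ in the interior of a critical region, they take $i^\ast(x)$ standard steps and then use the reciprocal eigenvalues belonging to the optimal active set. The result is exact, which motivates an NN that classifies $x$ by its region. However, $i^\ast(x)$ depends on the strict complementarity margin of $x$, as do the usual results on active-set identification \cite{Bertsekas,Nutini}. It therefore remained open whether an unrolled solver of fixed depth can be exact on a whole domain, and how much its step sizes must know about $x$.

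In this paper, we answer both questions. If the multipliers are unique, then a fixed depth suffices, and the step-size function needs only $n+1$ different values, where $n$ is the dimension of $x$ (Theorem~\ref{thm:list}). A planar system thus needs three schedules, whatever the prediction horizon. Under a regularity assumption, the constraints can moreover be rescaled once so that the step sizes need no information on $x$ at all (Theorem~\ref{thm:single}). The assumption covers box-constrained problems with almost every Hessian. To our knowledge, these are the first results of either kind for general classes of mpQPs. They concern exact arithmetic, and the schedules are long. Theorem~\ref{thm:long} shows that this is unavoidable in general.

We take from \cite{Source} the use of reciprocal eigenvalues of principal submatrices in increasing order. We also use lexicographic perturbations, which are classical in linear programming \cite{Dantzig}. Diagonal scaling is a standard device for dual gradient methods \cite{Giselsson}, and nesting steps across separated time scales is known from projective integration \cite{Gear}. The main new ingredients are a covering argument that spends one schedule per dimension and a construction that makes nested steps exact despite the projection.

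Section~\ref{sec:prelim} collects background. Sections~\ref{sec:list} and~\ref{sec:single} prove the two main results, and Section~\ref{sec:valid} examines their assumptions and limits.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\Pi_K$ for the projection onto $K$. Subscripts select entries or submatrices. A set is \emph{semilinear} if it is a finite Boolean combination of half-spaces. Every such set is a finite union of relatively open convex polyhedra. A map is \emph{piecewise affine} (PWA) if it is affine on each set of a finite semilinear partition of its domain. Continuity is not required.

\section{Preliminaries and background}\label{sec:prelim}

\subsection{The mpQP and its dual}
Let $H\succ0$, $x\in\R^n$, and $G\in\R^{q\times l}\setminus\{0\}$. We consider
\begin{equation}\label{eq:primal}
\min_z\ \tfrac12z^\top Hz+x^\top F^\top z\quad\text{s.t.}\quad Gz\le Ex+d
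\end{equation}
and denote its set of feasible parameters by $\Fc$. With $M:=GH^{-1}G^\top$, $N:=GH^{-1}F+E$, and $b:=Nx+d$, the dual problem is
\begin{equation}\label{eq:dual}
\min_{\mu\ge0}\ \tfrac12\mu^\top M\mu+b^\top\mu .
\end{equation}
Let $g:=M\mu+b$. A vector $\mu\ge0$ is optimal if and only if $g\ge0$ and $\mu_ig_i=0$ for all $i$. In that case, $z^\ast(x)=-H^{-1}(Fx+G^\top\mu)$, and $g$ is the slack vector $g^\ast(x)$ of \eqref{eq:primal}. Both $z^\ast$ and $g^\ast$ are continuous on $\Fc$ \cite{Bemporad}.

\subsection{Schedules}
A DPGD step of size $\alpha>0$ is
\begin{equation}\label{eq:step}
\mu^+=\max\{\mu-\alpha(M\mu+b),\,0\}.
\end{equation}
A \emph{schedule} is a finite sequence of step sizes. It \emph{solves} the pair $(b,\mu)$ if it maps $\mu$ to an optimizer of \eqref{eq:dual}. It solves $x$ if it solves $(Nx+d,0)$. Optimizers are fixed by every step. Hence, \emph{extending} a schedule, that is, appending steps, never loses a solved instance. We use this fact throughout.

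Let $\Lambda$ be the set of positive eigenvalues of all principal submatrices of $M$. Its largest element is $\lambda_{\max}(M)$, and the \emph{standard step} is $\alpha_{\rm std}:=1/\lambda_{\max}(M)$. The \emph{sweep} is the schedule that lists $1/\lambda$, $\lambda\in\Lambda$, in increasing order.

\subsection{Problems on coordinate cones}
A \emph{coordinate cone} $K\subseteq\R^q$ is a product of copies of $\R$, $[0,\infty)$, and $\{0\}$. We denote the indices of the first kind by $\Ic$ and those of the second kind by $\Dc$. The remaining indices are \emph{fixed}. Localizing \eqref{eq:dual} leads to problems
\begin{equation}\label{eq:cone}
\min_{\mu\in K}\ \tfrac12\mu^\top M\mu+b^\top\mu
\end{equation}
with steps $\mu^+=\Pi_K(\mu-\alpha(M\mu+b))$. If \eqref{eq:cone} has a minimizer, then standard steps converge to one \cite[Thm.~10.24]{Beck}. We also need the familiar monotonicity of the power method in the following projected form.

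\begin{lem}\label{lem:power}
Let $B\succeq0$, and let $u,u'\in K$ be unit vectors with $\Pi_K(Bu)=\beta u'$ and $\beta>0$. Then
\[
\ip{u}{Bu}\le\beta\ip{u}{u'}\le\beta\le\ip{u'}{Bu'}.
\]
\end{lem}
\begin{proof}
The vector $\beta u'-Bu$ is orthogonal to $u'$ and has a nonnegative inner product with every element of $K$. This gives the first inequality and $\ip{u'}{Bu}=\beta$. Expanding $\ip{u'-u}{B(u'-u)}\ge0$ gives $\ip{u'}{Bu'}\ge2\beta-\ip{u}{Bu}\ge\beta$.
\end{proof}

\section{Exact solutions with $n+1$ schedules}\label{sec:list}

\begin{assum}\label{as:unique}
The set $\Xc\subseteq\Fc$ is a finite union of polytopes, and \eqref{eq:dual} has a unique optimizer for every $x\in\Xc$.
\end{assum}

Neither strict complementarity nor genericity is required. We first treat a single instance and then pass to families.

\subsection{A single instance}
For $\Ic\subseteq S\subseteq\Ic\cup\Dc$, let $\Cc(K,S)$ be the set of pairs $(b,\mu)$ that admit a decomposition $\mu=w_0+\sum_{\lambda\in\Lambda}w_\lambda$ with the following properties. All terms vanish outside $S$,
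\[
(Mw_0+b)_S=0,\qquad (Mw_\lambda)_S=\lambda(w_\lambda)_S,
\]
and every partial sum $u=w_0+\sum_{\lambda\le\theta}w_\lambda$, $\theta\ge0$, satisfies
\begin{equation}\label{eq:partial}
u_{\Dc\cap S}\ge0,\qquad (Mu+b)_{\Dc\setminus S}\ge0 .
\end{equation}
This set is a projection of a polyhedron and hence polyhedral.

\begin{lem}\label{lem:sweep}
The set $\Cc(K,S)$ is invariant under standard steps, and the sweep maps each of its elements to a minimizer of \eqref{eq:cone}.
\end{lem}
\begin{proof}
Take a step of size $1/\rho$, where $w_\lambda=0$ for all $\lambda>\rho$. By \eqref{eq:partial}, the coordinates outside $S$ remain zero. On $S$, the unprojected step multiplies $w_\lambda$ by $1-\lambda/\rho$. These factors decrease in $\lambda$ and lie in $[0,1]$ for the terms present. Thus, each new partial sum is a convex combination of old ones. Consequently, \eqref{eq:partial} persists and the projection is inactive on $S$. The sweep removes the terms $w_\lambda$ from the top down and leaves $w_0$, which is optimal by \eqref{eq:partial}.
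\end{proof}

\begin{lem}\label{lem:enter}
If \eqref{eq:cone} has a minimizer, then every sequence of standard steps enters some $\Cc(K,S)$.
\end{lem}
\begin{proof}
Call a sequence of steps \emph{eventually linear} if there is a set $S$ with $\Ic\subseteq S\subseteq\Ic\cup\Dc$ such that, from some time on, the iterates vanish outside $S$ and the projection is inactive on $S$. Put $B:=I-\alpha_{\rm std}M\succeq0$.

We first show that every sequence $e^{j+1}=\Pi_K(Be^j)$ in any coordinate cone is eventually linear. We use induction on the dimension of the span of the sequence. If some $e^j$ vanishes, the claim is clear. Otherwise, set $u^j:=e^j/|e^j|$ and $\beta_j:=|e^{j+1}|/|e^j|$. By Lemma~\ref{lem:power}, $\beta_j$ increases to some $\beta\in(0,1]$, and $\ip{u^j}{u^{j+1}}\ge\beta_{j-1}/\beta_j\to1$. Hence, a cluster point $v$ of $(u^j)$ satisfies $\Pi_K(Bv)=\beta v$.

Obtain $K'$ from $K$ by freeing each $i\in\Dc$ with $v_i>0$ and fixing each $i\in\Dc$ with $(Bv)_i<0$. On a small spherical cap around $v$, we have $\Pi_K(Bu)=\Pi_{K'}(Bu)$. Moreover, $v$ is supported on the free indices of $K'$, and $Bv=\beta v$ on all indices that are not fixed in $K'$. If $u^{j-1}$ and $u^j$ lie in the cap, then $u^j\in K'$ and
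\[
\ip{u^{j+1}}{v}=(\beta/\beta_j)\ip{u^j}{v}\ge\ip{u^j}{v}.
\]
So the sequence eventually stays in the cap. From then on, $e^j-\ip{e^j}{v}v$ obeys the same recursion on $K'$ and spans a smaller space. It is eventually linear by induction, and so is $(e^j)$, with the same set $S$.

Now let the standard iterates $\mu^j$ converge to $\bar\mu$, with gradient $\bar g$. Free each $i\in\Dc$ with $\bar\mu_i>0$, and fix each $i\in\Dc$ with $\bar g_i>0$. For large $j$, the error $\mu^j-\bar\mu$ obeys the recursion above on the resulting cone. Hence, $(\mu^j)$ is eventually linear. Expanding the error in eigenvectors of $M_{S,S}$ gives, for some $j_0$ and all $j\geq j_0$,
\[
\mu^j=\bar\mu+\sum_{\lambda\in\Lambda,\ \lambda<\lambda_{\max}(M)}(1-\alpha_{\rm std}\lambda)^{j-j_0}w_\lambda .
\]
Each quantity in \eqref{eq:partial}, evaluated at $\mu^j$, is nonnegative for all large $j$. It is the sum of a constant and of geometric sequences with distinct ratios in $(0,1)$. Its slowest nonzero term, if any, is therefore positive and eventually exceeds the sum of the absolute values of the others. Then all partial sums are nonnegative.
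\end{proof}

\subsection{Infinitesimally perturbed instances}
The entry time in Lemma~\ref{lem:enter} need not be locally bounded. To obtain uniformity, we also solve perturbed instances.

Let $\Bc:=\{Nx+d\,|\,x\in\Xc\}$. A \emph{germ} is a tuple $(s_0,\dots,s_\kappa)$ of pairs $s_k=(b_k,\mu_k)$ such that
\[
s(\epsilon):=\textstyle\sum_k\epsilon^ks_k\in\Bc\times[0,\infty)^q
\]
for all small $\epsilon>0$. A germ \emph{lies in} a semilinear set if $s(\epsilon)$ does for all small $\epsilon>0$. In particular, this defines when a germ is optimal or is solved by a schedule.

The sign of a polynomial for small $\epsilon>0$ is that of its first nonzero coefficient. It follows that lying in a semilinear set is a semilinear condition on the tuple, and that the step \eqref{eq:step} acts on germs as a PWA map. Truncating a tuple preserves weak inequalities. Thus, truncations of germs are germs, and truncation commutes with steps. A germ is \emph{optimal below order $k$} if $(s_0,\dots,s_{k-1})$ is optimal. For $k=0$, this condition is void.

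\begin{lem}\label{lem:tangent}
Let Assumption~\ref{as:unique} hold, and let a germ be optimal below order $k\le\kappa$. Then \eqref{eq:step} acts on $\mu_k$ as the step for \eqref{eq:cone} with $b=b_k$ and a cone $K$ determined by the signs of the truncation. This problem has a minimizer. Once $\mu_k$ is a minimizer, the germ is optimal below order $k+1$.
\end{lem}
\begin{proof}
For $k=0$, take the orthant. For $k\ge1$, let $\bar\mu(\epsilon)$ and $\bar g(\epsilon)$ be the multiplier and gradient of the truncation. Let $i$ be free if $\bar\mu_i(\epsilon)>0$, fixed if $\bar g_i(\epsilon)>0$, and in $\Dc$ if both vanish. Comparing coefficients in \eqref{eq:step} and in the optimality conditions gives the first and last claims.

Suppose $w\in K\setminus\{0\}$ satisfied $Mw=0$. For small fixed $\epsilon$, adding a small positive multiple of $w$ to $\bar\mu(\epsilon)$ would give a second optimizer for a vector in $\Bc$. This contradicts Assumption~\ref{as:unique}. Hence, the objective in \eqref{eq:cone} is coercive on $K$.
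\end{proof}

\subsection{One schedule per dimension}

\begin{lem}\label{lem:cover}
Let Assumption~\ref{as:unique} hold. Let $Y\subseteq\R^r$ be bounded and semilinear, and let $\varphi_0,\dots,\varphi_r$ be PWA maps from $Y$ to germs. Then there are schedules $W_0,\dots,W_r$, composed of standard steps and sweeps, such that for every $y\in Y$ some $W_i$ solves $\varphi_i(y)$.
\end{lem}
\begin{proof}
We use induction on $r$ and build the schedules by extension. At each point of the construction, we replace $\varphi_i$ by its composition with the part of $W_i$ built so far. This is again a PWA map. Call $y$ \emph{covered} if one of $\varphi_1(y),\dots,\varphi_r(y)$ is optimal. The schedule $W_0$ is not involved in this notion.

\emph{Step 1: For $r\ge1$ and any hyperplane $\Hc$, we can extend $W_1,\dots,W_r$ so that all points of $Y$ in some open neighborhood of $\Hc$ are covered.}

Let $U$ be the semilinear set of uncovered points of $Y$. If $\cl U\cap\Hc$ is empty, we are done. Otherwise, let $a\le r-1$ be its dimension. It suffices to lower $a$. The set lies in finitely many affine subspaces of dimension $a$, which we treat in turn. Let $L$ be one of them.

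Let $\Sigma$ be the boundary of a cube centered at zero in the normal space of $L$. Consider all pairs $(h,\nu)\in L\times(\Sigma\cup\{0\})$ with $h+\delta\nu\in Y$ for all small $\delta>0$. They form a bounded semilinear set. Since $\Sigma$ consists of polytopes of dimension $r-a-1$, this set is a finite union of pieces that embed affinely in $\R^{r-1}$.

For such a pair and small $\delta$, the coefficients of $\varphi_i(h+\delta\nu)$ have the form $s_k+\delta s_k'$, where $s_k$ and $s_k'$ are PWA in $(h,\nu)$. Define
\[
\psi_i(h,\nu):=(s_0,s_0',s_1,s_1',\dots,s_\kappa,s_\kappa').
\]
Every affine function has the same sign on $\psi_i(h,\nu)$ as on $\varphi_i(h+\delta\nu)$ for small $\delta$. Hence, $\psi_i(h,\nu)$ is a germ. A schedule solves it if and only if it solves $\varphi_i(h+\delta\nu)$ for all small $\delta>0$. We apply the induction hypothesis to $\psi_1,\dots,\psi_r$ on one piece after the other. Afterwards, for every pair, $h+\delta\nu$ is covered for all small $\delta>0$.

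The new uncovered set $U$ satisfies $\dim(\cl U\cap L)<a$. Otherwise, it contains a relatively open convex polyhedron $U_0$ such that $\cl U_0\cap L$ has an interior point $h$ relative to $L$. Pick $u\in U_0$, and let $h'$ be its orthogonal projection onto $L$. For small $\delta>0$, the point $h_\delta:=(h-\delta h')/(1-\delta)$ lies in $\cl U_0$. Therefore,
\[
h+\delta(u-h')=(1-\delta)h_\delta+\delta u\in U_0 .
\]
As $u-h'$ is a positive multiple of an element of $\Sigma\cup\{0\}$, this is a contradiction.

\emph{Step 2: Construction of $W_0$.}
Let $Y'$ be the semilinear set of those $y$ for which $\varphi_0(y)$ is optimal below order $k$. Suppose that all points of $Y\setminus Y'$ are covered, which is trivially true for $k=0$. We achieve the same for $k+1$.

For $j\ge1$, let $Y_j$ consist of those $y\in Y'$ for which $j$ further standard steps bring the coefficient $(b_k,\mu_k)$ of $\varphi_0(y)$ into some $\Cc(K,S)$. Here, $K$ is the cone from Lemma~\ref{lem:tangent}. The sets $Y_j$ are semilinear. By Lemmas~\ref{lem:sweep}--\ref{lem:tangent}, they increase and exhaust $Y'$. The boundaries of $Y'$ and of all $Y_j$ lie in countably many hyperplanes $\Hc_1,\Hc_2,\dots$ (none if $r=0$).

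Apply Step~1 to these hyperplanes in succession. This yields open sets $O_i\supseteq\Hc_i$ such that $Y\cap O_i$ is covered after the $i$-th extension. A point of $\cl Y'$ outside all $\Hc_i$ is interior to some $Y_j$. By compactness, there are $i$ and $j$ with
\[
\cl Y'\subseteq O_1\cup\dots\cup O_i\cup Y_j .
\]
Keep only the first $i$ extensions of $W_1,\dots,W_r$. Append $j$ standard steps and the sweep to $W_0$. By Lemmas~\ref{lem:sweep} and~\ref{lem:tangent}, $\varphi_0$ is now optimal below order $k+1$ on $Y_j$, and all other points of $Y$ are covered. After the last order, the lemma follows.
\end{proof}

Taking $Y=\Xc$ and $\varphi_i(x)=(Nx+d,0)$ proves the first main result.

\begin{thm}\label{thm:list}
Let Assumption~\ref{as:unique} hold. Then there are $n+1$ schedules, with step sizes in $\{1/\lambda\,|\,\lambda\in\Lambda\}$, such that every $x\in\Xc$ is solved exactly by at least one of them.
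\end{thm}

\begin{cor}
Under Assumption~\ref{as:unique}, DPGD is exact on all of $\Xc$ at a fixed depth for a piecewise constant step-size function with at most $n+1$ values. This function is represented exactly by an NN with two hidden layers of step activations.
\end{cor}
\begin{proof}
Pad the schedules to equal length, and assign to $x$ the first one that solves it. The resulting classes are semilinear. The first layer tests the defining inequalities, the second identifies the cell of their arrangement, and the output layer stores the step sizes.
\end{proof}

Alternatively, one can dispense with the classifier, run all $n+1$ schedules, and check the optimality conditions.

\section{Exact solutions with a single schedule}\label{sec:single}

Multiplying the $i$-th constraint of \eqref{eq:primal} by $\sqrt{p_i}>0$ does not change $z^\ast$. With $P:=\operatorname{diag}(p_1,\dots,p_q)$, the DPGD step for the rescaled problem, written in the original multipliers, is
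\begin{equation}\label{eq:scaled}
\mu^+=\max\{\mu-\alpha P(M\mu+b),\,0\}.
\end{equation}
A statement holds for \emph{sufficiently graded} $P$ if there are positive functions $\epsilon_k$ such that it holds whenever $p_k\le\epsilon_k(p_1,\dots,p_{k-1})$ for all $k$. Finitely many requirements of this kind, also on subsequences of the weights, can be imposed together. We always require $p_1<1$, $p_1\lambda_{\max}(M)<1$, and $p_{k+1}\le p_k^{18}$. A step with $\alpha=1$ is called \emph{short}.

We call a matrix $M\succ0$ \emph{generic} if
\begin{itemize}
\item[(G1)] $\det M_{S\cup\{i\},S\cup\{j\}}\ne0$ for all $S$ and all distinct $i,j\notin S$,
\item[(G2)] for each $k$, the pivots $M_{k,k}-M_{k,S}M_{S,S}^{-1}M_{S,k}$ are pairwise distinct as $S$ ranges over the sets not containing $k$.
\end{itemize}
Principal submatrices inherit these properties.

\begin{assum}\label{as:generic}
The set $\Xc\subseteq\Fc$ is compact. For every $x\in\Xc$, with active set $J=\{i\,|\,g_i^\ast(x)=0\}$, the rows of $G_J$ are linearly independent and $M_{J,J}$ is generic.
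\end{assum}

\subsection{Homogeneous problems}
The main difficulty is to solve all initial points at once when the solution is fully degenerate.

\begin{lem}\label{lem:hom}
Let $M\succ0$ be generic and $P$ sufficiently graded. For every coordinate cone $K$, there is a schedule $W_K$ under which $\mu^+=\Pi_K(\mu-\alpha PM\mu)$ maps all of $K$ to zero.
\end{lem}
\begin{proof}
Delete the fixed indices and relabel the rest as $1,\dots,q$. If $\Dc=\emptyset$, the Cayley--Hamilton theorem applies. So let $\Dc\ne\emptyset$. Define
\[
\|\mu\|_P^2:=\textstyle\sum_i\mu_i^2/p_i,\qquad R(\mu):=\mu^\top M\mu/\|\mu\|_P^2,
\]
and $R(0):=0$. Apply Lemma~\ref{lem:power} to $B=I-P^{1/2}MP^{1/2}$. It shows that a short step satisfies
\begin{equation}\label{eq:R}
R(\mu^+)\le R(\mu),\quad \|\mu^+\|_P\ge(1-R(\mu))\|\mu\|_P .
\end{equation}
For small $p_1$, we have $R\le\sqrt{p_1}$ everywhere. Put $p_{q+1}:=0$. It suffices to construct, for each $k$, a \emph{stage} that maps every $\mu\in K$ with $R(\mu)\le\sqrt{p_k}$ to a point with $R\le\sqrt{p_{k+1}}$.

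Fix $k$, and write $p:=p_k$ and $t:=\mu_k$. Indices below $k$ are \emph{fast}, and indices above $k$ are \emph{slow}. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $M$ and $p_1,\dots,p_{k-1}$. We take $p$ small in terms of these. All $o(\cdot)$ terms refer to $p\to0$ and are uniform in the later weights.

\emph{Step 1: Small values of $R$ stay small.}
Besides short steps, the stage will contain at most $q2^{q+1}$ steps, all with $\alpha\le C/p$. Such a step changes $\mu$ by at most $C|\mu|/p$ in both norms. Since $|\mu|^2\le CR(\mu)\|\mu\|_P^2$, it multiplies $R$ by at most $C/p^2$, provided $R\le cp^2$. Put $\theta:=p_{k+1}^{2/3}$, and let $p_{k+1}$ be small in terms of $p_1,\dots,p_k$. If $R\le\theta$ at any time, then the stage ends with $R\le\sqrt{p_{k+1}}$.

We therefore assume that $R>\theta$ throughout the stage and derive a contradiction. The iterates are then nonzero. For $k<q$, we have $|\mu_{>k}|^2\le p_{k+1}\|\mu\|_P^2\le Cp_{k+1}^{1/3}|\mu|^2$. Thus,
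\begin{equation}\label{eq:slowsmall}
|\mu_{>k}|\le p^2|\mu| .
\end{equation}

\emph{Step 2: Reference directions.}
Let $\sigma=+1$, or let $\sigma=-1$ if $k\in\Ic$. Let $v^\sigma$ minimize $\mu^\top M\mu$ over $K$ subject to $\mu_k=\sigma$ and $\mu_{>k}=0$. Put $g^\sigma:=Mv^\sigma$, and let $S^\sigma$ consist of the fast indices $i$ with $i\in\Ic$ or $v_i^\sigma>0$. Then $g^\sigma$ vanishes on $S^\sigma$, and $g_k^\sigma=\sigma\pi^\sigma$, where $\pi^\sigma>0$ is the pivot of $k$ with respect to $S^\sigma$. By (G1) and Cramer's rule, all other entries of $g^\sigma$ are nonzero. The fast ones among them are positive by optimality. Call $\sigma$ \emph{admissible} if $g_s^\sigma>0$ for every slow $s\in\Dc$.

If both signs are admissible, then $\pi^+\ne\pi^-$. Indeed, equality gives $S^+=S^-$ by (G2), and hence $v^-=-v^+$ and $g^-=-g^+$. The sign conditions above then force $\Dc=\emptyset$.

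\emph{Step 3: Runs of short steps.}
Let $\sigma$ be the sign of $t$, chosen as $+1$ if $t=0$. Let $\delta$ be the $\|\cdot\|_P$-distance between the fast parts of $\mu$ and $|t|v^\sigma$. By \eqref{eq:slowsmall}, $|\mu|$ is comparable to $\delta+|t|$. For constant $t$ and $\mu_{>k}=0$, a short step contracts the fast part towards that of $|t|v^\sigma$, which is Lipschitz in $t$. Moreover, $(M\mu)_k=\pi^\sigma t+O(\delta+p^2|t|)$. Hence, short steps satisfy
\begin{align*}
\delta^+&\le(1-c)\delta+Cp(\delta+|t|),\\
|t^+-t|&\le Cp(\delta+|t|),\\
|t^+|&\le(1-cp)|t|+Cp\delta .
\end{align*}
Fix a sufficiently large constant $\Gamma$. Then $|t|+\Gamma p\delta$ decreases by at least $cp(\delta+|t|)$ per step. Thus, the iterates decay geometrically, and the sum of their norms is at most $C/p$ times the initial norm.

A \emph{run} consists of $2\tau$ short steps. Here, $\tau$ is large in terms of $M$ and all of $P$. In particular, $\tau$ steps reduce $|\mu|$ by the factor $p_q^2$. A slow coordinate $\mu_s$ moves by at most $Cp_s|\mu|$ per step. Summing over a run shows that
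\begin{equation}\label{eq:apriori}
|\mu_s|\le C(p_s/p)|\mu|\quad\text{at the start of every run.}
\end{equation}

Call $\mu$ \emph{locked} if $\delta\le\Gamma p|t|$. By the inequalities above, short steps keep a locked point locked and preserve the sign of $t$. At an unlocked point, we have $\delta^+\le(1-c/2)\delta$ and $|\mu|\le C\delta/p$. At a locked point,
\[
\mu=|t|(v^\sigma+O(p)),\qquad M\mu=|t|(g^\sigma+O(p)),
\]
and one more step sets the fast coordinates outside $S^\sigma$ to zero. We draw two conclusions.

(a) \emph{A run starting with $R\le\sqrt p$ ends locked, with an admissible sign.} By \eqref{eq:R}, $\|\mu\|_P$ decays no faster than $(1-\sqrt p)^j$. Unlocked iterates decay like $(1-c/2)^j$. So the run is locked after $\tau$ steps, if $\tau$ is large. Suppose $g_s^\sigma<0$ for a slow $s\in\Dc$. Then $\mu_s$ gains at least $cp_s|t|$ in the next step and never decreases again. This contradicts the decay by $p_q^2$ in the second half of the run.

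(b) \emph{A run starting with $\sigma t\ge c|\mu|$, where $\sigma$ is admissible, ends locked with sign $\sigma$. Slow coordinates in $\Dc$ that vanish at its start vanish at its end.} Indeed, $t$ changes only by a factor $1+o(1)$ during any initial $O(\log(1/p))$ steps, and locking occurs within that many steps. Meanwhile, $\mu_s$ gains $O(p_s|t|\log(1/p))$. Afterwards, it loses at least $cp_s|t|$ per step until it is zero, where it stays.

\emph{Step 4: Definition of the stage.}
Let $\sigma$ be admissible, and let $U$ be a set of slow indices in $\Dc$. Define
\[
S:=S^\sigma\cup\{k\}\cup\{s\in\Ic\,|\,s>k\}\cup U,\quad A:=(PM)_{S,S}.
\]
By Ostrowski's theorem \cite[Thm.~4.5.9]{Horn}, the ordered eigenvalues of $A$ equal the ordered weights $p_i$, $i\in S$, up to factors in $[\lambda_{\min}(M),\lambda_{\max}(M)]$. So $|S^\sigma|$ eigenvalues are at least $c$, one eigenvalue $\rho$ is comparable to $p$, and the others are $O(p_{k+1})$.

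Let $w$ be a unit eigenvector for $\rho$. Its fast rows give $(Mw)_{S^\sigma}=O(p)$, and its slow rows give $w_{>k}=o(1)$. Hence, $w$ is a multiple of $v^\sigma$ up to $o(1)$. Row $k$ then yields
\begin{equation}\label{eq:rho}
\rho=(\pi^\sigma+o(1))\,p .
\end{equation}
The \emph{cut} $(\sigma,U)$ lists the reciprocals of the eigenvalues $\lambda\ge\rho$ of $A$ in increasing order. Its last step is $1/\rho$, and its other steps are $O(1)$.

Write $U'\prec U$ if the smallest index in which the two sets differ belongs to $U$. This is a total order that extends proper inclusion. The stage starts with a run. It then goes through the admissible signs in order of decreasing $\pi^\sigma$. For each sign, it goes through all $U$ in decreasing order and applies the cut $(\sigma,U)$ followed by a run.

\emph{Step 5: The effect of a cut.}
From now on, $\sigma$ is the sign obtained in (a). Consider any cut applied to a locked point $\mu$ of sign $\sigma$ at the end of a run. By homogeneity, let $|t|=1$. Let $\hat\mu$ be the iterate before the last step, and let $\mu'$ be the result.

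The earlier steps are $O(1)$-Lipschitz and move $v^\sigma$ by $O(p)$. So all iterates up to $\hat\mu$ equal $v^\sigma+O(p)$, with gradient $g^\sigma+O(p)$. In these steps, the projection is inactive on $S^\sigma\cup\{k\}$. During the entire cut, the other fast coordinates remain zero and the slow coordinates in $\Dc$ do not increase. Furthermore, $|\mu'|=O(1)$, and each slow $\mu_s$ moves by $O(p_s/p)$. Applying \eqref{eq:apriori} to $\mu'$, we obtain
\begin{equation}\label{eq:during}
\mu_s=O(p_s/p)\quad\text{throughout the cut.}
\end{equation}

Suppose the cut belongs to the sign $-\sigma$ and $\pi^{-\sigma}>\pi^\sigma$. By \eqref{eq:rho},
\[
\sigma\mu_k'=1-\pi^\sigma/\pi^{-\sigma}+o(1)\ge c|\mu'| .
\]
By (b), the next run restores a locked point of sign $\sigma$. Thus, the iterates reach the cuts of sign $\sigma$ with their sign unchanged.

Let $U(\mu)$ be the set of slow $s\in\Dc$ with $\mu_s>0$. We claim that, if $U(\mu)\preceq U$, then the cut $(\sigma,U)$ yields
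\begin{equation}\label{eq:claim}
\sigma\mu_k'\ge c|\mu'|\quad\text{and}\quad U(\mu')\prec U .
\end{equation}
The hypothesis holds for the first, largest set $U$. By \eqref{eq:claim} and (b), it then holds for each subsequent one. For $U=\emptyset$, the conclusion is impossible. Hence, \eqref{eq:claim} gives the desired contradiction.

\emph{Step 6: Proof of \eqref{eq:claim}.}
Let $u:=(\hat\mu-\rho^{-1}PM\hat\mu)_S$ be the result of the last step before projection, and let $\zeta:=|u_{>k}|$. Let $w$ result from applying the linear factors $I-\alpha A$ of the cut to $\mu_S$. We first show that
\begin{equation}\label{eq:compare}
\begin{gathered}
u-w=O(\zeta),\qquad (u-w)_{\ge k}=o(\zeta),\\
\mu'_i=o(\zeta)\quad\text{for } i\notin S .
\end{gathered}
\end{equation}
If $\hat\mu$ is positive on $U$, then $U(\mu)\supseteq U$ and hence $U(\mu)=U$. In this case, $u=w$ and $\mu'$ vanishes outside $S$.

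Otherwise, let $a$ be the smallest index in $U$ with $\hat\mu_a=0$. Since $U(\mu)\preceq U$, all indices in $U(\mu)\setminus U$ exceed $a$. By \eqref{eq:during} and the grading, these coordinates are $o(p_a)$. Before the last step, the projection acts on $S$ only at indices $s\in U$ with $s\ge a$, and by amounts $O(p_a)$. So $\hat\mu$ differs from the linear evolution by $O(p_a)$. The last step amplifies this difference by $O(1/p)$ in the fast rows and by $O(1)$ in the other rows. On the other hand,
\[
u_a=-(p_a/\rho)(g_a^\sigma+O(p)),
\]
so $\zeta\ge cp_a/p$. This proves \eqref{eq:compare}.

The vector $w$ lies in the span of the eigenvectors of $A$ with eigenvalues $O(p_{k+1})$. Since $A$ is self-adjoint in the inner product defined by $M_{S,S}$, we have $|Aw|\le Cp_{k+1}|w|$. Thus, $(Mw)_i=o(|w|)$ for $i\in S^\sigma\cup\{k\}$. It follows that $|w|\le C|w_{>k}|$ and $(g^\sigma)^\top w=(v^\sigma)^\top Mw=o(|w|)$. Together with \eqref{eq:compare}, this gives $|\mu'|\le C\zeta$ and
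\begin{equation}\label{eq:sign}
\sigma\pi^\sigma u_k=-\sum_{s\in S,\ s>k}g_s^\sigma u_s+o(\zeta).
\end{equation}
In particular, $\zeta>0$ because $\mu'\ne0$.

By \eqref{eq:apriori}, the slow part of $\mu'$ is $o(\zeta)$. Now $\mu_s'=u_s$ for slow $s\in\Ic$, and $\mu_s'=\max\{u_s,0\}$ for $s\in U$. Up to $o(\zeta)$, the vector $u_{>k}$ is therefore nonpositive and supported on $U$. Since $g^\sigma$ is positive on $U$, \eqref{eq:sign} yields $\sigma u_k\ge c\zeta$. Hence, $\mu_k'=u_k$ and $\sigma\mu_k'\ge c|\mu'|$. Moreover, $u_s<0$ for some $s\in U$. So $U(\mu')$ differs from $U$ and is contained in $U(\mu)\preceq U$. This proves \eqref{eq:claim}.
\end{proof}

\subsection{Arbitrary right-hand sides}

\begin{lem}\label{lem:allb}
Let $M\succ0$ be generic and $P$ sufficiently graded. Then one schedule for \eqref{eq:scaled} solves every pair $(b,\mu)$ with $b\in\R^q$ and $\mu\ge0$.
\end{lem}
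\begin{proof}
Let $\mu^\ast$ be the optimizer and $g^\ast$ its gradient. The error $e:=\mu-\mu^\ast$ obeys
\begin{equation}\label{eq:error}
e_i^+=\max\{e_i-\alpha p_i((Me)_i+g_i^\ast),\,-\mu_i^\ast\}.
\end{equation}
Each step increases $|e|$ by at most a factor independent of $b$. Short steps contract $\|e\|_P$ by a factor less than one that is also independent of $b$. Define the margins $m_i:=\mu_i^\ast+g_i^\ast$.

For $j=0,\dots,q$, we construct a schedule $V_j$ and a number $\Gamma_j$ such that $V_j$ solves every pair for which at most $j$ indices satisfy $m_i<\Gamma_j|e|$. The case $j=q$ is the lemma. Let $V_{-1}$ be empty and $\Gamma_{-1}:=1$. The schedule $V_j$ has one block for each coordinate cone $K$. This block consists of a short step, $W_K$, a number $\tau$ of short steps, and $V_{j-1}$.

Let $e^0\ne0$ be the initial error, and let $\Dc:=\{i\,|\,m_i<\Gamma_j|e^0|\}$ have at most $j$ elements. Once $\tau$ is fixed, we can choose $\Gamma_j$ so large that the following holds for $i\notin\Dc$ throughout $V_j$. If $\mu_i^\ast>0$, the projection never acts on coordinate $i$. If $g_i^\ast>0$, every step sets it to zero. Let $K$ be the cone with this set $\Dc$ in which indices of the first kind are free and those of the second kind are fixed. Put $m:=\max_{i\in\Dc}m_i$, with $m:=0$ if $\Dc$ is empty.

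At the start of $W_K$, the error is within $\sqrt q\,m$ of $K$. Each step \eqref{eq:error} differs from the homogeneous step on $K$ by at most a constant times $m$. By Lemma~\ref{lem:hom} and Lipschitz continuity, $W_K$ ends with $|e|\le Cm$. Here, $C$ depends only on $M$, $P$, and $W_K$. If $m=0$, we are done. Otherwise, a choice of $\tau$ depending only on $M$, $P$, $C$, and $\Gamma_{j-1}$ gives $\Gamma_{j-1}|e|\le m$. The margins outside $\Dc$ exceed $m$, and one margin in $\Dc$ equals $m$. So at most $j-1$ indices satisfy $m_i<\Gamma_{j-1}|e|$, and $V_{j-1}$ finishes the task.
\end{proof}

Localizing to the active sets gives the second main result.

\begin{thm}\label{thm:single}
Let Assumption~\ref{as:generic} hold, and let $P$ be sufficiently graded. For every bounded set of nonnegative initial points, there is a single schedule under which \eqref{eq:scaled} returns $\mu^\ast(x)$ exactly for all $x\in\Xc$ and all initial points in that set.
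\end{thm}
\begin{proof}
By continuity of $g^\ast$ and compactness, there is $\gamma>0$ with the following property. For every $x\in\Xc$, some active set $J$ occurring on $\Xc$ satisfies $g_i^\ast(x)\ge\gamma$ for all $i\notin J$. Linear independence of the rows of $G_J$ shows that $\mu^\ast$ is unique and continuous on $\Xc$.

Let $V$ consist of a short step followed by the schedules from Lemma~\ref{lem:allb} for all these matrices $M_{J,J}$. Suppose $V$ starts sufficiently close to $\mu^\ast(x)$, where the required distance depends only on $V$, $M$, $P$, and $\gamma$. Then each of its steps sets the coordinates outside $J$ to zero. The block for $J$ therefore acts on the problem restricted to $J$ and returns $\mu^\ast(x)$.

Under short steps, $\|\mu-\mu^\ast(x)\|_P$ decreases to zero. It depends continuously on $x$ and on the initial point. By Dini's theorem, the convergence is uniform on compact sets. Hence, it suffices to precede $V$ by a fixed number of short steps.
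\end{proof}

The schedule uses only the step $1$ and reciprocal eigenvalues of principal submatrices of $PM$. Since \eqref{eq:scaled} is a ReLU layer, the unrolled solver is a network of width $q$, with $x$ fed to each layer, that represents $z^\ast$ exactly on $\Xc$. Its layers differ only in one scalar.

\section{Validity of assumptions and limits}\label{sec:valid}

\subsection{Scope of the assumptions}
Linear independence of the active constraints implies uniqueness of the multipliers. It holds at every parameter if the only constraints are nontrivial intervals for the entries of $z$, as in MPC with input bounds.

For fixed $G$, genericity of all $M_{J,J}$ with linearly independent rows $G_J$ fails only on a null set of Hessians. To see this, note that each condition in (G1) and (G2) is the nonvanishing of a rational function. None of these functions is identically zero on the positive definite matrices, as perturbing one symmetric pair of off-diagonal entries of the identity shows. Finally, $G_JH^{-1}G_J^\top$ ranges over all positive definite matrices as $H$ does. In particular, Theorem~\ref{thm:single} applies to every box-constrained mpQP on a compact domain after an arbitrarily small perturbation of $H$.

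\subsection{Uniqueness cannot be dropped}
In the following example, the multiplier is unique except at $x=0$.

\begin{thm}
Consider $\min\frac12z^2$ subject to $z\le x-1$ and $z\le-x-1$, with $x\in[-1,1]$ and $\mu^0=0$. For any scaling, no finite list of schedules solves all $x$. Without scaling, no finite list even recovers $z^\ast(x)$ for all $x$.
\end{thm}
\begin{proof}
We have $z^\ast(x)=-1-|x|$. The multiplier $\mu^\ast(x)$ tends to $(0,1)$ as $x\downarrow0$ and to $(1,0)$ as $x\uparrow0$. At $x=0$, every iterate is a multiple of $(p_1,p_2)$. The output of a schedule is continuous in $x$. Hence, each schedule fails for all small $x\ne0$.

Now let $P=I$, and note that the primal iterate is $z=-\mu_1-\mu_2$. By continuity, a schedule that does not end with $z=-1$ at $x=0$ fails near zero. Otherwise, consider the first step that yields $z=-1$ at $x=0$. From this step on, both multipliers are positive for small $x$, so that $z^++1=(1-2\alpha)(z+1)$. At $x=0$, this forces $\alpha=1/2$ in that step. The schedule thus returns $z=-1$ for all small $x$.
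\end{proof}

At such a degeneracy, no step-size function with finitely many values is exact at a fixed depth.

\subsection{Short lists can require long schedules}

\begin{thm}\label{thm:long}
Let $G=E=I$, $F=0$, $d=0$, and $\Xc=[-1,1]^q$. For almost every $H\succ0$, the following holds for $P=I$ and for almost every other scaling. Every finite list of schedules that solves all $x\in\Xc$ contains at least $2^q-1$ distinct step sizes.
\end{thm}
\begin{proof}
Here, $M=H^{-1}$ and $b=x$. For a nonempty set $S$, choose $x$ such that $\mu^\ast$ equals $\epsilon$ on $S$, $g^\ast$ equals $1/2$ outside $S$, and both vanish elsewhere. For small $\epsilon>0$, we have $x\in\Xc$, and all iterates of the listed schedules vanish outside $S$. In the first step that reaches $\mu^\ast$, the projection is inactive on $S$. Hence, $I-\alpha(PM)_{S,S}$ annihilates a nonzero error, and $1/\alpha$ is an eigenvalue of $(PM)_{S,S}$.

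It remains to show that the spectra for different sets $S$ and $S'$ are almost always disjoint. The resultant of the two characteristic polynomials is a polynomial in $(M,P)$, so one example with $P=I$ suffices. Let $i\in S\setminus S'$, exchanging the sets if necessary. Take $\operatorname{diag}(1,\dots,q)$, and fill the off-diagonal entries of row and column $i$ with a small nonzero number. The spectrum of $M_{S',S'}$ is $S'$. The eigenvalues of $M_{S,S}$ are close to the elements of $S$, and none equals an element of $S\setminus\{i\}$. So the spectra are disjoint.
\end{proof}

For these problems, a list of $n+1=q+1$ schedules needs a depth of at least $(2^q-1)/(q+1)$. In contrast, the method of \cite{Source} uses at most $q$ nonstandard steps at any parameter to which it applies.

\section{Conclusion and summary}
With unique multipliers, an unrolled DPGD solver of fixed depth can be exact on a whole polytope of parameters, including all region boundaries. Its step sizes need only $\lceil\log_2(n+1)\rceil$ bits of information about the parameter. For regular problems, a fixed rescaling removes even this dependence. Exactness therefore does not require an NN that distinguishes the critical regions, although using so little information can force an exponential depth.

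We have not obtained useful upper bounds on the schedule lengths, and the strongly graded scaling is not meant for floating-point arithmetic. It also remains open whether Assumption~\ref{as:unique} alone, without rescaling, always admits a single schedule.

\begin{thebibliography}{99}\small
\bibitem{Bemporad} A.~Bemporad, M.~Morari, V.~Dua, and E.~N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. \emph{Automatica}, 38(1):3--20, 2002.
\bibitem{Karg} B.~Karg and S.~Lucia. Efficient representation and approximation of model predictive control laws via deep learning. \emph{IEEE Trans. Cybernetics}, 50(9):3866--3878, 2020.
\bibitem{Lupu} D.~Lupu and I.~Necoara. Exact representation and efficient approximations of linear model predictive control laws via HardTanh type deep neural networks. arXiv:2401.05076, 2024.
\bibitem{Drummond} R.~Drummond, P.~R. Baldivieso-Monasterios, and G.~Valmorbida. Mapping back and forth between model predictive control and neural networks. arXiv:2404.12030, 2024.
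\bibitem{Sambharya} R.~Sambharya and B.~Stellato. Learning algorithm hyperparameters for fast parametric convex optimization. arXiv:2411.15717, 2024.
\bibitem{Young} D.~Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{J. Math. and Physics}, 32:243--255, 1953.
\bibitem{Source} D.~Teichrib, F.~K\"onig, and M.~Schulze Darup. Towards learning-enhanced solvers for multi-parametric optimization. arXiv preprint, October 2026.
\bibitem{Bertsekas} D.~P. Bertsekas. On the Goldstein--Levitin--Polyak gradient projection method. \emph{IEEE Trans. Automatic Control}, 21(2):174--184, 1976.
\bibitem{Nutini} J.~Nutini, M.~Schmidt, and W.~Hare. ``Active-set complexity'' of proximal gradient: How long does it take to find the sparsity pattern? arXiv:1712.03577, 2017.
\bibitem{Dantzig} G.~B. Dantzig, A.~Orden, and P.~Wolfe. The generalized simplex method for minimizing a linear form under linear inequality restraints. \emph{Pacific J. Math.}, 5(2):183--195, 1955.
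\bibitem{Giselsson} P.~Giselsson and S.~Boyd. Metric selection in fast dual forward--backward splitting. \emph{Automatica}, 62:1--10, 2015.
\bibitem{Gear} C.~W. Gear and I.~G. Kevrekidis. Telescopic projective methods for parabolic differential equations. \emph{J. Comput. Phys.}, 187(1):95--109, 2003.
\bibitem{Beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{Horn} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, 2nd edition, 2013.
\end{thebibliography}

\end{document}
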